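# Observable Orthogonal Scores of Every Order for Treatment Effects, and Their Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double/Debiased Machine Learning (DML) estimates the average treatment effect (ATE) by inverting a fitted propensity score, and its error bound is the product of two nuisance errors. Huang, Leung, Wu and Yan constructed inverse-free scores that are orthogonal of any order $k$, but these scores contain counterfactual outcomes and unknown local moments. We propose *Multi-fit Orthogonal Learning (MOL)*, which uses $k-1$ independent propensity fits instead. We describe each black-box learner by its bias $b$, its directional standard deviation $\sigma$ and its total error $\delta$. For every fixed $k\ge2$, we prove that the minimax error is of order

$$N^{-1/2}+(b_g+\sigma_g)(b_\pi+\sigma_\pi+\delta_\pi^k)+\min\{\sigma_g\delta_\pi,\sigma_\pi\delta_g\},$$

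and that MOL attains it without knowing these six quantities. The DML product rate is the special case $b=\delta$. We also give an inverse-free version with logarithmically many fits, and an exact minimax constant. For honest forests with leaves of polylogarithmic size, the inverse-free estimator is efficient under a product condition on the approximation errors alone.

## 1 Introduction

Estimating a treatment effect from observational data requires two auxiliary functions: the outcome regression $g$ and the propensity score $\pi$. A lender who studies credit limits, for example, must learn both how customers spend and which customers were offered an increase. With many covariates, both functions are usually fitted by machine learning.

The DML method [2] combines the two fits in a score that is orthogonal of order one. Its weight $1/\hat\pi$ is unstable when $\hat\pi$ is small, and the usual remedy is clipping (see [3]). Huang, Leung, Wu and Yan [1] call this the *error-compounding issue*. Following [4], their main theorem gives Robust Causal Learning (RCL) scores that are polynomial in the propensity and orthogonal of any order. These scores require the potential outcome of every unit and the true conditional moments of the treatment noise. The missing outcomes are imputed in [1] by resampling residuals. We show in Example 2 that this step can destroy the higher-order orthogonality.

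Later work explains the difficulty. In the structure-agnostic model of [5], where only the total errors of the fits are known, Jin and Syrgkanis [6] proved that no estimator improves on $N^{-1/2}+\delta_g\delta_\pi$. A similar conclusion holds in partially linear models with a binary treatment [7]. Any improvement must therefore use more information.

Several kinds of information have been used. Higher-order influence functions [8] use a basis that approximates the nuisances, and [9] uses additional structure in the design. The recent papers [10], [11], [12] use access to a function class with given approximation and stochastic errors. For instance, [10] obtains $N^{-1/2}+\delta^{\rm appr}+(\delta^{\rm stoc})^2$. We use only the outputs of the learners, so their model and ours are not nested.

Closest to our work is double cross-fitting [13], which trains the two nuisances on separate samples. For arbitrary learners, McClean et al. [14] bound its remainder by a product of *biases* plus a covariance term. They treat the expected conditional covariance, which is bilinear in two regressions. For the ATE, inversion turns the variance of $\hat\pi$ into bias, so the same argument leaves a variance term. We determine how far this term can be reduced. Our contributions are as follows.

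1. We give an observable score that is orthogonal of order $k$ when $k-1$ unbiased propensity signals are available. This order is the highest possible (Theorem 1).
2. We replace the signals by ordinary, possibly biased, fits and prove the rate in the abstract (Theorem 5). A second version uses no inverse at all (Theorem 6). Both yield efficient inference (Corollary 7), whereas the conclusion in [1] is consistency.
3. We prove a matching lower bound over all estimators, for every $k\ge 2$ and all six error budgets (Theorem 8). For unbiased fits with a known range, we find the exact constant (Theorem 9).
4. We verify the conditions for honest forests, in any dimension and under any covariate law (Corollary 11).

Some of our tools are borrowed. Estimating powers by products of independent copies is classical, and Bonhomme et al. [15] use independent copies to obtain any order of orthogonality for finite-dimensional nuisances. Theorem 1(a) is a conditional form of that device. Koltchinskii and Li [16] analyze Taylor expansions with independent base estimators through directional and total errors. Lee and Weidner [17] use polynomial propensity weights to bound treatment effects. Our lower bounds combine mixtures as in [5], [6] with Chebyshev moment matching as in [18].

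Section 2 sets up the problem and Section 3 presents the method. Section 4 gives the upper and lower bounds, and Section 5 treats forests. The longer proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

We observe i.i.d. copies of $W=(Y,D,Z)$, where $Z$ denotes the covariates and $D\in\{d^1,\dots,d^n\}$ the treatment. Let $Y^i$ be the potential outcome under $d^i$. An ATE is a difference of two means $E[Y^i]$, so we fix $i$ and write

$$T=\mathbf 1\{D=d^i\},\qquad \pi(z)=E[T\mid Z=z],\qquad g(z)=E[Y\mid T=1,Z=z].$$

**Assumption 1 (Identification).** $Y=Y^i$ when $T=1$, and $Y^i$ is independent of $D$ given $Z$.

**Assumption 2 (Boundedness and overlap).** $|Y|\le1$ and $\pi\ge\eta$ for a known $\eta>0$.

The target is then $\theta=E[Y^i]=E[g(Z)]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_Z)$.

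### 2.2 Observable and Unobservable Orthogonal Scores

**Definition 1 (Orthogonality).** A score $\psi$, depending on a parameter $\vartheta$ and on nuisance values $\varrho(Z)$, is *orthogonal of order $k$* if, at the true parameter and nuisances,

$$E[\psi]=0\quad\text{and}\quad E[\partial_\varrho^\alpha\psi\mid Z]=0\quad\text{for all }1\le|\alpha|\le k.$$

**Example 1 (The DML score).** Let $(\gamma,a)$ have true value $(g,\pi)$. The score $\vartheta-\gamma-T(Y-\gamma)/a$ is observable and orthogonal of order one.

**Example 2 (The RCL score).** Theorem 1 of [1] uses $\vartheta-\gamma-(Y^i-\gamma)A$. Here $A$ is a polynomial in $T-a$ whose coefficients depend on the true moments $E[(T-\pi)^q\mid Z]$. For untreated units, the RCL estimator replaces $Y^i-\gamma$ by a randomly chosen treated residual.

Take $Z$ uniform on $\{\pm1\}$, $\pi=1/2$ and $g=0$. With exact moments, the score of degree two and order two has $A=4(T-a)^2$. Put $\gamma=sZ$ and $a=1/2+tZ$. Both $\gamma$ and the treated residuals have mean zero, so the estimator converges to

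$$E[4T(Y-\gamma)(1-a)^2]=2st,$$

while $\theta=0$. Thus a second-order error survives the resampling.

## 3 The Proposed Method

### 3.1 Construction of the MOL Score

For $k\ge1$, define the polynomial

$$H_k(\omega;a_1,\dots,a_{k-1})=k\int_0^\omega\prod_{j=1}^{k-1}(1-ua_j)\,du. \tag{1}$$

We call $A_1,\dots,A_{k-1}$ *unbiased signals* if, given $Z$, they are independent of each other and of $(D,Y)$, have mean $\pi(Z)$, and have uniformly bounded first absolute moments.

**Theorem 1 (MOL score).** *Let $(\gamma,\omega)$ have true value $(g,1/\pi)$.*

*(a) For unbiased signals, the score*

$$\psi_k=\vartheta-\gamma(Z)-T\{Y-\gamma(Z)\}\,H_k(\omega(Z);A_1,\dots,A_{k-1})$$

*satisfies*

$$E[\psi_k\mid Z]=\vartheta-g+(g-\gamma)(1-\omega\pi)^k. \tag{2}$$

*In particular, it is orthogonal of order $k$.*

*(b) Let $Z$ be constant, let the $k-1$ signals be Bernoulli, and let $Y\in\{\pm1\}$ if $T=1$ and $Y=0$ otherwise. Consider a score $\vartheta-S(W,A_1,\dots,A_{k-1};\varrho)$, where $S$ is smooth in a finite-dimensional $\varrho$ whose true value is locally Lipschitz in $(\pi,g)$. No such score is orthogonal of order $k+1$ on a nonempty open set of $(\pi,g)$.*

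The proof is in Appendix A. Part (b) with $k=1$ explains why the RCL scores need unobserved quantities. If the second and third local moments $m_2,m_3$ are supplied, as in [1], then $A_j=(1-m_3/m_2)/2$ is a valid signal. We will not need these moments.

### 3.2 Establishment of the MOL Estimator

We use independently trained propensity fits as signals. They need not be unbiased.

> **Algorithm 1 (MOL estimator, $k\ge2$).**
>
> 1. Split the data into three parts of size $N$.
> 2. Train $\hat g$ on the first part.
> 3. Train $\hat\pi_1,\dots,\hat\pi_{k-1}$ with one learner on disjoint, equally large subsets of the second part.
> 4. Choose $\hat\omega$ in one of two ways.
>    - *Pilot version:* $\hat\omega=1/\hat c$, where $\hat c$ is the average of the $\hat\pi_j$, clipped to $[\eta,1]$.
>    - *Inverse-free version:* $\hat\omega=1$.
> 5. Put $\hat w(z)=H_k(\hat\omega(z);\hat\pi_1(z),\dots,\hat\pi_{k-1}(z))$.
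> 6. With $P_N$ the average over the third part, return
> $$\hat\theta=P_N\hat f,\qquad \hat f=\hat g(Z)+T\hat w(Z)\{Y-\hat g(Z)\}. \tag{3}$$

Each weight takes $O(k^2)$ operations. For $k=2$, the pilot weight equals $1/\hat\pi_1$ wherever $\hat\pi_1\in[\eta,1]$, so we recover double cross-fitting.

The pilot reuses the signals. This is harmless because $\partial_\omega H_k$ is a product of $k-1$ small factors. It is the reason that $k-1$ fits suffice for order $k$.

## 4 Theoretical Analysis

For a jointly measurable random function $h$ with $E\|h\|^2<\infty$, define

$$\bar h(z)=E[h(z)],\qquad \sigma(h)^2=\sup_{\|\phi\|\le1}\operatorname{Var}\langle h,\phi\rangle,\qquad s(h)^2=E\|h-\bar h\|^2 .$$

The supremum is over deterministic $\phi$. We describe the two learners by

$$b_g=\|E\hat g-g\|,\qquad \sigma_g=\sigma(\hat g),\qquad \delta_g=\big(E\|\hat g-g\|^2\big)^{1/2},$$

$$b_\pi=\|E\hat\pi_1-\pi\|,\qquad \sigma_\pi=\sigma(\hat\pi_1),\qquad \delta_\pi=\Big(E\int|\hat\pi_1-\pi|^{2k}dP_Z\Big)^{1/(2k)}.$$

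We always have $\max\{b,\sigma\}\le\delta$, and the gap can be large. For example, estimating $p$ orthonormal coefficients with covariance $I/N$ gives $\sigma=N^{-1/2}$ but $\delta\ge\sqrt{p/N}$. Below we write $\bar\pi=E\hat\pi_1$.

**Assumption 3.** The fits $\hat g,\hat\pi_1,\dots,\hat\pi_{k-1}$ and the evaluation sample are independent, and the $\hat\pi_j$ are identically distributed. Also $\delta_g\le2$ and $\sup_zE[\hat\pi_1(z)^2]\le L^2$.

### 4.1 Preliminary Results

We use the Efron–Stein inequality [19, Theorem 3.1]. For a square-integrable function $F$ of independent inputs, it states that

$$\operatorname{Var}F\le\sum_jE[\operatorname{Var}_jF]\le\sum_jE(F-F_j)^2.$$

Here $\operatorname{Var}_j$ is the variance over input $j$ alone, and $F_j$ is any function of the other inputs.

**Lemma 2.** *For independent random functions $e$ and $\rho$,*

$$E\langle e,\rho\rangle^2\le\{\|\bar e\|^2+\sigma(e)^2\}\,E\|\rho\|^2, \tag{4}$$

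$$\big(E\langle e,\rho\rangle^2\big)^{1/2}\le\{\|\bar e\|+\sigma(e)\}\|\bar\rho\|+\|\bar e\|\sigma(\rho)+\min\{\sigma(e)s(\rho),\sigma(\rho)s(e)\}. \tag{5}$$

*Proof.* Given $\rho$, the variable $\langle e,\rho\rangle$ has mean $\langle\bar e,\rho\rangle$ and variance at most $\sigma(e)^2\|\rho\|^2$. This gives (4). For (5), write

$$\langle e,\rho\rangle=\langle e,\bar\rho\rangle+\langle\bar e,\rho-\bar\rho\rangle+\langle e-\bar e,\rho-\bar\rho\rangle.$$

Apply (4) to the first term, apply it with the roles exchanged to the second, and apply it both ways to the third. ∎

**Lemma 3.** *Let $w(z)=F(z;\hat\pi_1(z),\dots,\hat\pi_{k-1}(z))$ with $E\|w\|^2<\infty$, where $F$ is deterministic and affine in each fit. Suppose that $E[(\partial_jF)^2]\le G^2$ for all $z$ and $j$. Then*

$$\sigma(w)\le\sqrt k\,G\sigma_\pi,\qquad s(w)\le\sqrt k\,G\,s(\hat\pi_1).$$

*Proof.* Given the other fits, $\langle w,\phi\rangle$ equals $\langle\hat\pi_j,\phi\,\partial_jF\rangle$ plus a constant. Hence

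$$E\operatorname{Var}_j\langle w,\phi\rangle\le\sigma_\pi^2E\|\phi\,\partial_jF\|^2\le\sigma_\pi^2G^2\|\phi\|^2.$$

Summing over $j$ gives the first bound. In the same way, $\operatorname{Var}w(z)\le kG^2\operatorname{Var}\hat\pi_1(z)$, and integration gives the second. ∎

Let $f=g(Z)+T\{Y-g(Z)\}/\pi(Z)$. Then $f-\theta$ is the efficient influence function [20]. From now on, $e=\hat g-g$.

**Proposition 4.** *Let $\hat w$, $\hat g$ and the evaluation sample be independent, with $\delta_g\le2$ and $\sup_zE[\hat w(z)^2]\le B^2$. The estimator (3) satisfies*

$$\hat\theta-\theta=(P_N-P)\hat f+\langle e,1-\pi\hat w\rangle, \tag{6}$$

*and the first term has root mean square at most $(3+4B)N^{-1/2}$. Moreover,*

$$\big(E(\hat f-f)^2\big)^{1/2}\le(1+B)\delta_g+2\big(E\|\hat w-1/\pi\|^2\big)^{1/2}. \tag{7}$$

*Proof.* We have $\hat f=g+e(1-T\hat w)+T\hat w(Y-g)$. Integrating over $W$ gives (6). By independence, the three summands have root mean squares at most $1$, $(1+B)\delta_g$ and $2B$. Given the fits, $(P_N-P)\hat f$ is a centered i.i.d. average, which proves the second claim. Finally, (7) follows from

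$$\hat f-f=e(1-T\hat w)+T(\hat w-1/\pi)(Y-g).\qquad∎$$

### 4.2 Convergence Rates and Efficiency

Write $\operatorname{RMSE}=(E(\hat\theta-\theta)^2)^{1/2}$, where the expectation includes the training data. Define

$$R_k=(b_g+\sigma_g)(b_\pi+\sigma_\pi+\delta_\pi^k)+\min\{\sigma_g\delta_\pi,\sigma_\pi\delta_g\}.$$

**Theorem 5 (Fixed order).** *Under Assumptions 1–3, for every $k\ge2$, the pilot version satisfies*

$$\operatorname{RMSE}\le C(k,\eta,L)\,\big(N^{-1/2}+R_k\big).$$

For fits with values in $[0,1]$, we have $R_k\le7\delta_g(E\|\hat\pi_1-\pi\|^2)^{1/2}$. So, up to a constant, this is never worse than the DML bound for the same fits.

The next result allows the propensity fits to be inconsistent and to equal zero. Only their mean must stay away from zero.

**Theorem 6 (No inverse).** *Under Assumptions 1–3, suppose that $k\ge3$, $0\le\hat\pi_j\le1$ and $\bar\pi\ge\eta$. The inverse-free version satisfies*

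$$\operatorname{RMSE}\le C(\eta)\big(N^{-1/2}+R_k'\big),\qquad R'_k=(b_g+\sigma_g)\{b_\pi+\exp(-\eta k)\}+\frac{\delta_g\sigma_\pi}{\sqrt k}.$$

*The constant does not depend on $k$.*

**Corollary 7 (Efficiency).** *Let $N\to\infty$ and $\delta_g\to0$, with $\eta$ and $L$ fixed. Assume one of the following:*

- *the setting of Theorem 5, with $k$ fixed, $\delta_\pi\to0$ and $R_k=o(N^{-1/2})$;*
- *the setting of Theorem 6, with $k\to\infty$, $b_\pi\to0$ and $R'_k=o(N^{-1/2})$.*

*Then $\hat\theta-\theta=P_N(f-\theta)+o_P(N^{-1/2})$, and the sample variance of $\hat f$ is consistent for $\operatorname{Var}f$.*

The proofs are in Appendix B. If we rotate the three parts and average, the leading term becomes the mean of $f-\theta$ over all the data. The averaged estimator is therefore asymptotically normal and efficient. Subtracting the expansions for two treatments gives the same conclusion for the ATE.

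When $\sigma_g,\sigma_\pi=O(N^{-1/2})$ and $\delta_g,\delta_\pi\to0$, the condition on $R_k$ reduces to

$$b_gb_\pi+b_g\delta_\pi^k=o(N^{-1/2}).$$

The second term has the order that $k$th-order orthogonality promises. The first is the price of biased signals. We next show that neither can be improved.

### 4.3 Optimality Results

Let the six symbols in $R_k$ now denote budgets in $(0,1]$, with $\max\{b_g,\sigma_g\}\le\delta_g$ and $\max\{b_\pi,\sigma_\pi\}\le\delta_\pi$. An *instance* consists of:

- a law of $(Y,T,Z)$ with $Z\in[0,1]$, $|Y|\le1$ and $1/4\le\pi\le3/4$;
- laws for a $[-1,1]$-valued outcome fit and a $[0,1]$-valued propensity fit that respect the budgets.

An estimator sees $N$ observations and $k-1$ fits of *each* nuisance, all independent. It may inspect the fitted functions everywhere, and it may know the budgets. Let $\mathfrak M_k$ be the infimum over estimators of the worst RMSE over instances.

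**Theorem 8 (Minimax rate).** *For each $k\ge2$ there are $c_k,C_k>0$ such that, for all $N$ and all budgets,*

$$c_k\big(N^{-1/2}+R_k\big)\le\mathfrak M_k\le C_k\big(N^{-1/2}+R_k\big).$$

Taking $b=\delta$ for both learners recovers the rate of [6]. For a contrasting case, give both learners $b=N^{-0.3}$, $\sigma=N^{-0.5}$ and $\delta=N^{-0.05}$. The DML bound is $N^{-0.1}$. With one fit of each nuisance, the best possible rate is $N^{-0.4}$. With four propensity fits, MOL attains $N^{-1/2}$ and is efficient.

For unbiased fits with a known range, we can also find the constant. Let $\mathrm{Ch}_q$ be the Chebyshev polynomial of the first kind of degree $q$. For $0<\alpha<\beta<1$, put

$$p_q(x)=\mathrm{Ch}_q\Big(\frac{\alpha+\beta-2x}{\beta-\alpha}\Big),\qquad \Gamma_q=p_q(0)\le\Big(2\,\frac{\beta+\alpha}{\beta-\alpha}\Big)^q. \tag{8}$$

**Theorem 9 (Exact constant).** *Fix $k\ge2$, $v\in(0,1]$ and $\sigma>0$. Replace the overlap condition and the budgets above by*

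$$\pi,\hat\pi_j\in[\alpha,\beta],\qquad b_\pi=0,\qquad\sigma_\pi\le\sigma,\qquad\delta_g\le v.$$

*The resulting minimax RMSE $\mathfrak M^*_k$ satisfies*

$$\frac v{\Gamma_k}\le\mathfrak M_k^*\le\frac v{\Gamma_k}+C(k,\alpha,\beta)\big(N^{-1/2}+\sigma\big).$$

*The upper bound is attained by a weight that is a polynomial in the fits.*

Both theorems are proved in Appendix C. For fixed $v,\alpha,\beta$, Theorem 9 and (8) show that a root-$N$ rate requires $k\gtrsim\log N$. Theorem 6 shows that this many fits suffice when $\sigma\lesssim\sqrt{k/N}$.

## 5 Application to Honest Forests

A forest is an average of finitely many trees. Each tree is a finite partition of the covariate space and predicts the average response in each leaf. We use a strong form of honesty (compare [21]): the partitions are fixed before Algorithm 1 is run. They may be grown by any method on separate data, on which we then condition.

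The two forests may use different partitions. The $k-1$ propensity fits share their partitions and differ only in the leaf averages. The outcome forest averages $Y$ over treated units. An empty leaf predicts $0$ for the outcome and $1$ for the propensity.

**Lemma 10.** *If the leaf averages are computed from $m$ observations, then $\sigma_\pi^2\le2/m$ and $\sigma_g^2\le8/(\eta m)$, whatever the partitions and the covariate law.*

*Proof.* Since $\sigma(\cdot)$ is a seminorm, it suffices to treat one tree $h$. For a leaf $J$, let $q_J$ be the probability that an observation contributes to it. Then $q_J\ge\kappa P_Z(J)$, and the responses and the default value lie in an interval of length $\ell$. Here $(\kappa,\ell)=(1,1)$ for the propensity and $(\kappa,\ell)=(\eta,2)$ for the outcome.

Deleting an observation that contributes to $J$ changes the prediction there by at most $\ell/(X+1)$, where $X\sim\mathrm{Bin}(m-1,q_J)$. Also,

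$$E(X+1)^{-2}\le2E\{(X+1)(X+2)\}^{-1}\le2/(mq_J)^2.$$

The Efron–Stein and Cauchy–Schwarz inequalities now give

$$\operatorname{Var}\langle h,\phi\rangle\le m\sum_{J:\,q_J>0}q_J\frac{2\ell^2}{(mq_J)^2}\Big(\int_J\phi\,dP_Z\Big)^2\le\frac{2\ell^2}{\kappa m}\|\phi\|^2.\qquad∎$$

Let $g^\circ$ and $\pi^\circ$ be the forests in which each leaf average is replaced by its population value. Their approximation errors are $r_g=\|g^\circ-g\|$ and $r_\pi=\|\pi^\circ-\pi\|$.

**Corollary 11.** *Under Assumptions 1–2, suppose that every leaf has probability at least $2\log^2N/(\eta N)$. For $N\ge N_0(\eta)$, the inverse-free version with $k=\lceil\eta^{-1}\log N\rceil$ satisfies*

$$\operatorname{RMSE}\le C(\eta)\big(N^{-1/2}+r_gr_\pi\big).$$

*If $r_g,r_\pi\to0$ and $r_gr_\pi=o(N^{-1/2})$, the conclusion of Corollary 7 holds.*

*Proof.* Each propensity fit uses $m=\lfloor N/(k-1)\rfloor\ge\eta N/(2\log N)$ observations. So any given leaf of any fit is empty with probability at most $1/N$. A nonempty leaf is conditionally unbiased for its population value. It follows that

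$$\bar\pi\ge\eta,\qquad b_\pi\le r_\pi+1/N,\qquad b_g\le r_g+1/N.$$

An outcome leaf contains $X\sim\mathrm{Bin}(N,q_J)$ treated units. Its mean squared error about the population value is at most $2E(X+1)^{-1}\le2/(Nq_J)\le1/\log^2N$. Hence $\delta_g\le r_g+1/\log N$.

By Lemma 10, both $\sigma_g$ and $\sigma_\pi/\sqrt k$ are at most $C(\eta)N^{-1/2}$. Since $\exp(-\eta k)\le1/N$,

$$R'_k\le r_gr_\pi+C(\eta)N^{-1/2}\big(r_g+r_\pi+1/\log N\big).$$

Theorem 6 and Corollary 7 complete the proof. ∎

The DML bound also contains the sampling errors of the forests. At this leaf size, those errors may decay only logarithmically.

## 6 Conclusions

Higher-order orthogonality for the ATE can be obtained from observed data by training the propensity learner several times. Each additional fit gains one power of its total error in the remainder, and no estimator can gain more. With logarithmically many fits, the inverse propensity score can be removed altogether.

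Our bounds assume overlap for the true propensity, and we have not optimized their dependence on $\eta$. The lower bounds concern the worst learner with given budgets, so knowledge of a particular learner may allow faster rates. Choosing $k$ from the data and assessing the method numerically remain open.

## Appendix A: Proof of Theorem 1

(a) By conditional independence,

$$E[H_k\mid W]=k\int_0^\omega(1-u\pi)^{k-1}du=\frac{1-(1-\omega\pi)^k}{\pi}.$$

Together with $E[T(Y-\gamma)\mid Z]=\pi(g-\gamma)$, this gives (2). At the truth, (2) equals $\theta-g(Z)$, which has mean zero.

The score is a polynomial in $(\gamma,\omega)$, so differentiation commutes with conditional expectation. The last term of (2) is homogeneous of degree $k+1$ in $(\gamma-g,\ \omega-1/\pi)$. Its derivatives of orders $1,\dots,k$ therefore vanish at the truth.

(b) Suppose such a score exists. Fix an interior point $(\pi_0,g_0)$ of the set, with true nuisance $\varrho_0$. Define $F(\pi,g)=E_{\pi,g}[S(\cdot\,;\varrho_0)]$.

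The pair $(T,Y)$ takes its three values with probabilities $1-\pi$ and $\pi(1\pm g)/2$. The probability of each signal pattern is a polynomial in $\pi$ of degree $k-1$. Hence

$$F(\pi,g)=U(\pi)+g\,\pi V(\pi)$$

for polynomials $U$ and $V$ with $\deg V\le k-1$.

Expand $S(\cdot\,;\varrho_0)$ around the true nuisance at $(\pi,g)$. The sample space is finite, so the Taylor remainder is locally uniform. Orthogonality of order $k+1$ and the Lipschitz condition give

$$F(\pi,g)-g=O\big((|\pi-\pi_0|+|g-g_0|)^{k+2}\big).$$

Subtract this relation at the two values $g=g_0\pm|\pi-\pi_0|$. We obtain $\pi V(\pi)-1=O(|\pi-\pi_0|^{k+1})$. A polynomial of degree at most $k$ with this property is identically zero. But $\pi V(\pi)-1$ equals $-1$ at $\pi=0$, a contradiction. ∎

## Appendix B: Proofs of the Upper Bounds

**Proof of Theorem 5.** Constants here depend only on $(k,\eta,L)$. We have $|\hat w|\le(k/\eta)\prod_j(1+|\hat\pi_j|/\eta)$. By independence of the fits, Proposition 4 applies with $B\le C$. It remains to bound $\langle e,1-\pi\hat w\rangle$. We compare $\hat w$ with

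$$w^\circ=H_k(1/\pi;\hat\pi_1,\dots,\hat\pi_{k-1}).$$

*Step 1: the effect of the pilot.* Fix $z$ and put $M=\max_j|\hat\pi_j-\pi|$. Since $\pi\in[\eta,1]$, we have $|\hat c-\pi|\le M$ and $|\hat\omega-1/\pi|\le M/\eta^2$.

For $u$ between $\hat\omega$ and $1/\pi$, the number $1/u$ lies between $\hat c$ and $\pi$. Therefore $|1-u\hat\pi_j|=u|1/u-\hat\pi_j|\le2M/\eta$. From (1), for every realization of the fits,

$$|\hat w-w^\circ|\le k2^{k-1}\eta^{-k-1}M^k.$$

Thus $E\|\hat w-w^\circ\|^2\le C\delta_\pi^{2k}$, and (4) gives

$$\big(E\langle e,\pi(\hat w-w^\circ)\rangle^2\big)^{1/2}\le C(b_g+\sigma_g)\delta_\pi^k. \tag{9}$$

*Step 2: the mean of $w^\circ$.* Put $\rho=1-\pi w^\circ$. By independence,

$$\bar\rho=1-\pi k\int_0^{1/\pi}(1-u\bar\pi)^{k-1}du=-\sum_{j=1}^{k-1}(1-\bar\pi/\pi)^j.$$

Since $|\bar\pi|\le L$ and $\pi\ge\eta$, we get $\|\bar\rho\|\le Cb_\pi$.

*Step 3: the fluctuation of $w^\circ$.* This weight is affine in each fit, with

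$$\partial_jw^\circ=-k\int_0^{1/\pi}u\prod_{l\ne j}(1-u\hat\pi_l)\,du.$$

At every $z$, this derivative has root mean square at most $k\eta^{-2}(1+L/\eta)^{k-2}$. Multiplication by $\pi$ increases neither $\sigma(\cdot)$ nor $s(\cdot)$. Lemma 3 therefore gives $\sigma(\rho)\le C\sigma_\pi$ and $s(\rho)\le C\delta_\pi$. By (5),

$$\big(E\langle e,\rho\rangle^2\big)^{1/2}\le C\big[(b_g+\sigma_g)b_\pi+b_g\sigma_\pi+\min\{\sigma_g\delta_\pi,\sigma_\pi\delta_g\}\big].$$

Adding (9) bounds the root mean square of $\langle e,1-\pi\hat w\rangle$ by $CR_k$. ∎

**Proof of Theorem 6.** For $u\in[0,1]$,

$$E(1-u\hat\pi_j)^2\le E(1-u\hat\pi_j)\le\exp(-\eta u).$$

By independence and Minkowski's integral inequality, at every $z$,

$$(E\hat w^2)^{1/2}\le k\int_0^\infty\exp\{-(k-1)\eta u/2\}\,du\le\frac3\eta,$$

$$\big(E(\partial_j\hat w)^2\big)^{1/2}\le k\int_0^\infty u\exp\{-(k-2)\eta u/2\}\,du\le\frac{36}{k\eta^2}.$$

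Put $\rho=1-\pi\hat w$. Lemma 3 gives

$$\sigma(\rho)\le\frac{36\,\sigma_\pi}{\eta^2\sqrt k},\qquad s(\rho)\le\frac{36}{\eta^2\sqrt k}.$$

Since $E\hat w=\{1-(1-\bar\pi)^k\}/\bar\pi$, we also have

$$\bar\rho=\frac{\bar\pi-\pi}{\bar\pi}+\frac{\pi}{\bar\pi}(1-\bar\pi)^k,\qquad\text{so}\qquad\|\bar\rho\|\le\frac{b_\pi+\exp(-\eta k)}{\eta}.$$

Use (5) with $b_g\le\delta_g$ and $s(e)\le\delta_g$. It bounds the root mean square of $\langle e,\rho\rangle$ by $C(\eta)R'_k$. Proposition 4 with $B=3/\eta$ completes the proof. ∎

**Proof of Corollary 7.** In both cases the last term of (6) is $o_P(N^{-1/2})$. The preceding proofs bound $(E\|1-\pi\hat w\|^2)^{1/2}$ by $C(\delta_\pi+\delta_\pi^k)$ in the first case, and by $C\{b_\pi+\exp(-\eta k)+k^{-1/2}\}$ in the second. Both bounds tend to zero.

Since $\pi\ge\eta$, (7) gives $E(\hat f-f)^2\to0$. Conditioning on the fits then yields $(P_N-P)(\hat f-f)=o_P(N^{-1/2})$, which proves the expansion. Also $P_N(\hat f-f)^2=o_P(1)$ and $f$ is bounded, so the sample variance is consistent. ∎

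## Appendix C: Proofs of the Optimality Results

### C.1 A Common Construction

Fix $q\in\{1,k\}$, an interval $[\alpha,\beta]\subset(0,1)$, an amplitude $v\in(0,1]$ and an integer $r\ge1$.

*Moment matching.* Let $\alpha=x_0<\dots<x_q=\beta$ be the points at which $p_q(x_l)=(-1)^l$. Define the Lagrange weights

$$\lambda_l=\prod_{j\ne l}\frac{x_j}{x_j-x_l}.$$

They satisfy $\sum_l\lambda_lQ(x_l)=Q(0)$ whenever $\deg Q\le q$, and $\lambda_l$ has sign $(-1)^l$. Taking $Q=p_q$ gives $\sum_l|\lambda_l|=\Gamma_q$.

Given a sign $\tau$, draw a label $l$ with probability $|\lambda_l|/\Gamma_q$, and set $\pi=x_l$ and $g=\tau v(-1)^l$. The law of $\pi$ does not depend on $\tau$, and

$$E[g\,Q(\pi)\mid\tau]=\tau v\,Q(0)/\Gamma_q\qquad\text{whenever }\deg Q\le q. \tag{10}$$

*The prior.* Let $Z$ be uniform on $[0,1]$. Divide $[0,1]$ into $r$ equal blocks, and each block into $M$ equal cells. Give the blocks independent uniform signs $\tau_1,\dots,\tau_r$. In each cell, draw an independent label and define $(\pi,g)$ as above, using the sign of its block. Let $Y\in\{\pm1\}$ have mean $g$ when $T=1$, and let $Y=0$ otherwise.

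*The base fits.* The outcome fit is identically zero. If $q=1$, the propensity fit is identically $\alpha$. If $q=k$, it takes values in $\{\alpha,\beta\}$ with mean $\pi$, independently across cells and fits. In the latter case it is unbiased, and Cauchy–Schwarz on each cell gives $\sigma_\pi\le(rM)^{-1/2}$.

*Reflection.* We may replace a deterministic base fit $h_0$ of a function $h$ by $h+\xi(h_0-h)$. Here $\xi$ is a uniform sign, drawn independently for each block and each fit. The reflected fit is unbiased and has the same pointwise absolute error. By Cauchy–Schwarz on each block, its directional standard deviation is at most $\sup|h_0-h|/\sqrt r$.

Call a block *quiet* if all its reflection signs are $+1$. This has probability $\kappa\ge4^{1-k}$, and $\kappa=1$ if nothing is reflected. On a quiet block, all fits equal the base fits.

*The risk bound.* We reveal the reflection signs to the estimator, which can only help it. Condition on these signs and on $Z_1,\dots,Z_N$, all of which are independent of the prior. With probability at least $1-N^2/M$, no cell contains two observations. Work on this event.

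Consider a cell in a quiet block. Each pattern of fitted values has probability $Q(\pi)$ for a polynomial $Q$ of degree at most $q-1$. If the cell contains an observation, this probability is multiplied by $1-\pi$ or by $\pi(1\pm g)/2$. After averaging over the label, the only term that could depend on the block sign is $E[g\pi Q(\pi)\mid\tau]$. It is zero by (10).

Cells are independent given the block signs, so the data from a quiet block carry no information about its sign. Different blocks are independent. Under the posterior, the block signs are therefore independent, and those of the quiet blocks are uniform.

Put $\Delta=v/\Gamma_q$ and $\tilde\theta=(\Delta/r)\sum_j\tau_j$. The expected posterior variance of $\tilde\theta$ is at least $(1-N^2/M)\kappa\Delta^2/r$. By (10) with $Q=1$, we have $E[\theta\mid\tau_1,\dots,\tau_r]=\tilde\theta$, and hence $E(\theta-\tilde\theta)^2\le v^2/(rM)$.

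Now use the triangle inequality and let $M\to\infty$. If all the constructed instances are admissible for large $M$, then

$$\text{minimax RMSE}\ \ge\ \sqrt{\kappa/r}\;\frac{v}{\Gamma_q}. \tag{11}$$

The untreated outcome is zero, so (11) also applies to the ATE for a binary treatment.

### C.2 Proof of Theorem 8

The upper bound is Theorem 5 with $\eta=1/4$ and $L=1$.

For the lower bound, take $\alpha=1/2$ and $\beta=1/2+u$, with $u,v\le1/4$. All base and reflected fits then have the required ranges. Their pointwise errors are at most $v$ for the outcome and $u$ for the propensity. By (8), $\Gamma_q\le(3/u)^q$, so (11) gives

$$\mathfrak M_k\ge c_k\,vu^q/\sqrt r.$$

We make three choices of the parameters.

1. Take $r=q=1$, $v=\max\{b_g,\sigma_g\}/4$ and $u=\max\{b_\pi,\sigma_\pi\}/4$. Reflect a fit exactly when its $\sigma$ budget exceeds its $b$ budget. All budgets are met, and
$$\mathfrak M_k\ge c_k(b_g+\sigma_g)(b_\pi+\sigma_\pi).$$

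2. Take $r=1$, $q=k$ and $u=\delta_\pi/4$, and treat the outcome as in the first choice. The propensity fit is unbiased and meets its $\sigma$ budget for large $M$. Hence
$$\mathfrak M_k\ge c_k(b_g+\sigma_g)\delta_\pi^k.$$

3. Take $q=1$ and reflect both fits. Put $t=\min\{\delta_g/\sigma_g,\delta_\pi/\sigma_\pi\}\ge1$ and $r=\lfloor t^2\rfloor$. Set $v=\sigma_g\sqrt r/4$ and $u=\sigma_\pi\sqrt r/4$. All budgets are met. Since $r\ge t^2/2$,
$$\mathfrak M_k\ge c_k\,\sigma_g\sigma_\pi t=c_k\min\{\sigma_g\delta_\pi,\sigma_\pi\delta_g\}.$$

It remains to obtain $N^{-1/2}$. Let $\pi=1/2$, let $g=\pm1/2$ on the two halves of $[0,1]$, and let all fits be exact. Give the two halves probabilities $1/2\pm t$, so that $\theta=t$. Between $t=1/(4\sqrt N)$ and $t=0$, the Kullback–Leibler divergence of the data is at most $1/4$. Le Cam's two-point bound gives $\mathfrak M_k\ge cN^{-1/2}$.

The largest of the four bounds is at least their average, which proves the theorem. ∎

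### C.3 Proof of Theorem 9

The lower bound is (11) with $q=k$, $r=1$ and no reflection.

For the upper bound, define coefficients $c_j$ and a weight $\hat w$ by

$$\frac{1-p_k(x)/\Gamma_k}{x}=\sum_{j=0}^{k-1}c_jx^j,\qquad\hat w=\sum_{j=0}^{k-1}c_j\,\hat\pi_1\cdots\hat\pi_j.$$

Put $\rho=1-\pi\hat w$. The fits are independent and unbiased, so $\bar\rho=p_k(\pi)/\Gamma_k$ and $\|\bar\rho\|\le1/\Gamma_k$.

The weight is affine in each fit. It and its partial derivatives are bounded by a constant $C(k,\alpha,\beta)$. Lemma 3 therefore gives $\sigma(\rho)\le C\sigma$. By (4) with the roles exchanged,

$$\big(E\langle e,\rho\rangle^2\big)^{1/2}\le v\,(1/\Gamma_k+C\sigma).$$

Proposition 4 completes the proof. ∎
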